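\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1.25in]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\def\E{\mathbb{E}}
\def\bbP{\mathbb{P}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\cX{\mathcal{X}}
\def\cT{\mathcal{T}}
\def\cW{\mathcal{W}}
\def\cF{\mathcal{F}}
\def\cH{\mathcal{H}}
\def\cL{\mathcal{L}}
\def\cD{\mathcal{D}}
\def\sS{\mathscr{S}}
\def\Var{\mathrm{Var}}
\def\Cov{\mathrm{Cov}}
\def\oP{o_{\bbP}}
\def\OP{O_{\bbP}}
\def\hg{\hat\gamma}
\def\bg{\bar\gamma}
\def\hth{\hat\theta}
\def\AJ{\hat\theta_n^{\,\texttt{AJ}}}

\title{Multi-Scale Jackknife and a Sharp Threshold for Efficient Inference with Self-Affine Nuisance Functions}
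\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Over H\"older classes in dimension $d$, root-$n$ estimation of a nonlinear functional generally requires smoothness $s\ge d/4$. This paper shows that spatial independence can replace smoothness, and finds the exact rate of exchange. The nuisance functions are unknown smooth transformations of one path of a self-affine random field. The field need not be Gaussian, has an integer scale ratio and smoothness index $s>0$, and its correlations decay like distance to the power $-\beta$, where $0\le\beta\le d$. We consider kernel-based two-step estimators with bounded, trimmed and possibly discontinuous moment functions that have smooth conditional means. If $4s+\beta>d$, one multi-scale jackknife with data-driven weights and bandwidths is asymptotically efficient at almost every path of every such field. If $4s+\beta\le d$, there are a field and a quadratic functional for which any given estimator is inefficient at almost every path, even when the law of the field is known. The case $\beta=0$ gives the classical threshold. Under short-range dependence, every positive smoothness suffices in every dimension.
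\end{abstract}

\section{Introduction}

Much of the work on semiparametric two-step estimation asks how imprecise the first step can be before root-$n$ inference breaks down. The classical theory (Newey, 1994) asks for a first-step error smaller than $n^{-1/4}$. One line of research weakens this by removing the bias that first-step noise creates in a nonlinear second step (Cattaneo, Crump and Jansson, 2013; Cattaneo and Jansson, 2018). Another uses higher-order U-statistics (Bickel and Ritov, 1988; Laurent, 1996; Robins et al., 2008). It has recently been extended to non-smooth estimating equations by Zhang, Liu and Zhang (2026), and by Chernozhukov and Shi (2026) to machine-learned first steps whose error is captured by a learned working space. Both lines face the same limit. For nuisance functions of $d$ variables with H\"older smoothness $s<d/4$, even the average density cannot be estimated at the root-$n$ rate (Bickel and Ritov, 1988; Birg\'e and Massart, 1995; see also Robins et al., 2009). At $s=d/4$, the optimal first-step error is $n^{-1/6}$.

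Choi and Yang (2019) combine plug-in estimators computed at several bandwidths, so as to cancel the nonlinear bias and the smoothing bias together. They allow discontinuous moment functions, and they suggest that such corrections may ease the curse of dimensionality. Their theory needs known bias orders and a first-step error smaller than $n^{-1/6}$, so it stays within the above limit. Their multi-scale jackknife, however, does not rely on the smoothing bias being small. It relies on that bias changing \emph{predictably} with the bandwidth, which a very rough function may well allow. This raises the question of how far below $d/4$ the method can go, and whether any other method can go further.

We answer the question for nuisance functions that look statistically alike at all scales. They are smooth transformations of a path of a random field that solves
\[
\xi(x)=B(x)+A(x)\,\zeta(bx),
\]
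where $b\ge2$ is an integer, $(A,B)$ is a smooth random layer whose law is invariant under integer shifts, $A$ is a contraction, and $\zeta$ is a copy of $\xi$ independent of $(A,B)$. Examples are random wavelet series with non-Gaussian coefficients, multiplicative cascades and Weierstrass functions. Two indices matter: a smoothness index $s$, and the exponent $\beta\in[0,d]$ at which spatial correlations decay. For bounded and trimmed moment functions with a smooth conditional mean, our main result (Theorem \ref{thm:threshold}) is that efficient estimation is possible at almost every path, throughout the class, if and only if
\begin{equation}\label{eq:threshold}
4s+\beta>d .
\end{equation}
Above the threshold, a single estimator works without knowing $s$, $\beta$, $b$ or the law of the field. On and below it, there is a field at almost every path of which any given estimator of a quadratic functional is inefficient, even if it knows the law. The optimal rate exponent for that field is $(4s+\beta)/(4s+\beta+d)$. Thus decorrelation is worth exactly $\beta/4$ derivatives.

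The intuition is as follows. Details of the nuisance function at scale $h$ have height $h^s$, and smoothing them away causes a bias of order $h^{2s}$. This bias is a spatial average. Its mean follows a recursion across scales, which a jackknife can cancel. Only its fluctuation, of order $h^{2s+\beta/2}$, remains. The bandwidth can be taken almost as small as $n^{-1/d}$, and the fluctuation is then root-$n$ negligible exactly under \eqref{eq:threshold}. For a general moment function the bias contains many powers of $h$, with exponents that depend on the unknown law. We control them through the spectrum of a transfer operator (Theorem \ref{thm:bias}).

The second result is an estimator that does not need these exponents (Theorem \ref{thm:AJ}). Its weights solve a linear program that makes the corrected estimate as insensitive to the bandwidth as possible. It uses only plug-in estimates, so no derivative of the moment function or of its conditional mean is computed. The same estimator is efficient at \emph{every} latent function of smoothness $s>d/4$, whether self-affine or not.

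Several ingredients come from earlier work. Jackknifing across bandwidths goes back to Schucany and Sommers (1977) and Powell, Stock and Stoker (1989). Jackknifing across sample sizes is due to Quenouille (1956), and we use the split-sample form of Dhaene and Jochmans (2015). Extrapolation at unknown orders is classical in numerical analysis (Shanks, 1955; Scieur, d'Aspremont and Bach, 2016). Lemma \ref{lem:flat} uses the commutation of filters, as in Juditsky and Nemirovski (2009), and our tuning rule is in the spirit of Cover (1973). Self-affine functions of related types are studied by Jaffard (1997) and Arneodo, Bacry and Muzy (1998). The spectral argument follows Ruelle (1989) and Hennion (1993), and the lower bound builds on the random perturbations of Ritov and Bickel (1990). The closest statistical precedent that we know is geostatistical: the measurement error variance can be estimated at the root-$n$ rate in parametric Gaussian field models with rough paths (Chen, Simpson and Ying, 2000; Tang, Zhang and Banerjee, 2021). In our terms such models belong to the corner $\beta=d$, where no threshold appears.

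Section \ref{sec:setup} sets up the model and analyzes the biases. Section \ref{sec:inference} presents the estimator and the threshold. Section \ref{sec:conclusion} concludes, and the Appendix contains the proofs.

\section{Semiparametric Estimators with a Rough First Step}\label{sec:setup}

We write $C$ for finite constants that may differ between occurrences, $|\cdot|$ for the Euclidean or operator norm, $\|\cdot\|_q$ for the $L^q$ norm of a random variable, and $\bbP_n$ for the empirical measure.

\subsection{Moment functions with a smooth projection}

Let $Z_1,\dots,Z_n$ be i.i.d.\ copies of $Z=(X,Y)$, where $X\in\R^d$ has a bounded density $f$. Let $W=W(Z)\in\R^{d_\gamma}$ be a known bounded function and $g$ a known real-valued moment function. The nuisance function and the parameter are
\[
\gamma_0(x)=f(x)\,\E[W\mid X=x],\qquad \theta_0=\E[g(Z,\gamma_0(X))].
\]
Fix a bounded kernel $K$ supported in $[-1,1]^d$ with $\int K=1$, and put $K_h=h^{-d}K(\cdot/h)$. The order of $K$ plays no role. The leave-one-out plug-in estimator is
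\[
\hth_n(h)=\frac1n\sum_{i=1}^n g\big(Z_i,\hg_{-i}(X_i)\big),\qquad
\hg_{-i}(x)=\frac1{n-1}\sum_{j\ne i}K_h(X_j-x)W_j .
\]

\begin{assumption}[SP---Smooth Projection]\label{as:SP}
There is a compact set $\cX$ such that $g(Z,\cdot)=0$ when $X\notin\cX$, and $\gamma_0$ is continuous on a neighborhood of $\cX$. For some open set $\cT\supset\gamma_0(\cX)$, the following hold.

(i) The function $g(z,t)$ is bounded over $z$ and $t\in\cT$. For all $x$, $t\in\cT$ and $\varepsilon>0$, the supremum below is measurable and
\[
\E\Big[\sup_{t'\in\cT,\ |t'-t|\le\varepsilon}|g(Z,t')-g(Z,t)|\ \Big|\ X=x\Big]\le C\varepsilon .
\]

(ii) The projection $G(x,t)=f(x)\E[g(Z,t)\mid X=x]$ is infinitely differentiable in $t\in\cT$, and each derivative is bounded on $\cX\times\cT$.
\end{assumption}

Part (i) is a continuity condition of the type used by Chen, Linton and Van Keilegom (2003). It allows $g$ to jump. Let $\alpha(x)=\partial_tG(x,\gamma_0(x))$ on $\cX$ and $\alpha=0$ elsewhere, and define
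\[
\psi(Z)=g(Z,\gamma_0(X))-\theta_0+\alpha(X)^\intercal W-\E[\alpha(X)^\intercal W],\qquad \Sigma=\E[\psi(Z)^2].
\]
Along the path $(1+\varepsilon a)\,d\bbP$, with $a$ bounded and centered, the derivative of $\theta_0$ at $\varepsilon=0$ is $\E[a\psi]$. So $\psi$ is the efficient influence function of the nonparametric model. We call an estimator $\check\theta_n$ \emph{efficient} at a given distribution if
\begin{equation}\label{eq:eff}
\check\theta_n-\theta_0=\bbP_n\psi+\oP(n^{-1/2}).
\end{equation}

\begin{example}[Average Density, Hit Rate and Treatment Effect]
Let $\tau$ be a smooth weight with compact support. With $W=1$, the choice $g=\tau(X)t$ gives the weighted average density. The choice $g=\tau(X)1\{Y\ge t\}$ gives the weighted hit rate, for which (i) holds if $Y$ has a bounded conditional density. For a binary treatment $D$ and a bounded outcome $Y$, take $W=(1,D)^\intercal$ and
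\[
g=\tau(X)\Big(\frac{t_1YD}{t_2}-\frac{t_1Y(1-D)}{t_1-t_2}\Big).
\]
Under unconfoundedness this gives a weighted average treatment effect. Conditions (i) and (ii) hold if $f$ is bounded away from zero, and the propensity score from zero and one, on the support of $\tau$.
\end{example}

\subsection{Sampling error and nonlinear bias}

Let $\bg_h(x)=\int K(u)\gamma_0(x+hu)\,du$. The noise-free version of $\hth_n(h)$ is
\[
T(h)=\int_\cX G\big(x,\bg_h(x)\big)\,dx .
\]
It is defined for small $h$ and tends to $\theta_0$ as $h\to0$. We call $T(h)-\theta_0$ the smoothing bias and $\E\hth_n(h)-T(h)$ the nonlinear bias.

\begin{lemma}\label{lem:stoch}
Suppose that Assumption \ref{as:SP} holds with $\cT=\R^{d_\gamma}$. Let $h\le1$ and $nh^d\ge1$.

(i) $\E|\hth_n(h)-T(h)|\le C(nh^d)^{-1/2}$.

(ii) For each $N\ge2$ there are numbers $c_r(h)$, not depending on $n$, such that
\[
\E\hth_n(h)=T(h)+\sum_{r=1}^{N-1}\frac{c_r(h)}{(n-1)^r}+O\big((nh^d)^{-N/2}\big).
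\]

(iii) If $h\to0$ and $nh^d\to\infty$, then $\|\hth_n(h)-\E\hth_n(h)-\bbP_n\psi\|_2=o(n^{-1/2})$.
\end{lemma}

The restriction on $\cT$ is removed by a cutoff in the Appendix. By (ii), a jackknife across sample sizes removes the nonlinear bias to any order. By (iii), the leading sampling error is the same at all bandwidths. Differences between bandwidths therefore reveal differences in $T$ to a precision better than $n^{-1/2}$. The remaining task is to recover $\theta_0$ from them.

\subsection{Self-affine nuisance functions}

We let all the roughness of the model enter through a latent function $\xi$.

\begin{assumption}[SL---Smooth Links]\label{as:SL}
There are a continuous function $\xi:\R^d\to\R^m$ and infinitely differentiable functions $\Gamma$ on $\R^d\times\R^m$ and $H$ on $\R^d\times\R^m\times\cT$, with $H(x,\cdot,\cdot)=0$ for $x\notin\cX$, such that
\[
\gamma_0(x)=\Gamma(x,\xi(x)),\qquad G(x,t)=H(x,\xi(x),t)
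\]
for $x$ in a neighborhood of $\cX$ and $t\in\cT$.
\end{assumption}

None of $\xi$, $m$, $\Gamma$ and $H$ is known. For instance, the log density, the log odds of treatment and the outcome regressions may be components of $\xi$ plus smooth trends. The links may depend on $\xi$ in any way, as they must when a density is normalized.

\begin{definition}[Self-Affine Field]\label{def:SA}
Let $s>0$ and $0\le\beta\le d$. A random field belongs to $\sS(s,\beta)$ if, for some integer base $b\ge2$,
\begin{equation}\label{eq:field}
\xi(x)=\sum_{j\ge0}\Pi_j(x)B_j(b^jx),\qquad \Pi_j(x)=A_0(x)A_1(bx)\cdots A_{j-1}(b^{j-1}x),
\end{equation}
with $\Pi_0=I$. The layers $(A_j,B_j)$ are i.i.d.\ copies of a pair of random $C^\infty$ functions $A:\R^d\to\R^{m\times m}$ and $B:\R^d\to\R^m$, and the following hold.

(a) The law of $(A,B)$ is invariant under shifts by $\Z^d$. The supremum over $[0,1]^d$ of the norm of each derivative of $(A,B)$, of order zero or higher, has finite moments of all orders.

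(b) For a constant $\bar a\in(0,1)$, $\sup_x|A(x)|\le\bar a$ almost surely. Moreover, $\sup_x\E|A(x)|^4\le b^{-4s}$.

(c) Let $U$ and $U'$ each be a product of at most $N$ coordinates of values of $\xi$. If every point used in $U$ is at distance at least $r$ from every point used in $U'$, then $|\Cov(U,U')|\le C_N(1+r)^{-\beta}$.
\end{definition}

When $A\equiv b^{-s}$, the details at scale $h$ have height of order $h^s$. When $A$ is random, $s$ measures that height in $L^4$. Condition (c) imposes nothing when $\beta=0$. The path is drawn once and then held fixed. The data are i.i.d.\ given the path, and $\theta_0$ is the parameter of that fixed distribution.

\begin{example}[Random Wavelet Series]\label{ex:wavelet}
Let $b=2$, $A\equiv2^{-s}$ and $B(x)=\sum_{e\in\Z^d}\sum_i c_{e,i}\varphi_i(x-e)$. Here the $\varphi_i$ are Meyer wavelets and the $c_{e,i}$ are i.i.d.\ from any law with finite moments of all orders. Since the wavelets decay rapidly, so does every joint cumulant of $\xi$ that involves two distant points. Hence $\xi\in\sS(s,d)$. With coefficients uniform on $[-1,1]$, this is the usual uniform prior on a H\"older--Zygmund ball, up to a smooth term.
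\end{example}

\begin{example}[Cascades and Weierstrass Functions]
If $(A,B)$ satisfies (a) and (b) and has a finite range of dependence, then $\xi$ also has a finite range, and $\xi\in\sS(s,d)$. A random $A$ gives a multiplicative cascade, whose local amplitude varies from place to place. Nonrandom periodic layers are allowed as well, as in $\sum_j b^{-js}\cos(2\pi b^jx)$.
\end{example}

\begin{example}[Fractional Brownian Field]
Let $\chi$ be a smooth, radially nonincreasing, compactly supported function equal to one near the origin. Take $b=2$, $A\equiv2^{-s}$, and $B$ centered stationary Gaussian with spectral density $|\lambda|^{-2s-d}\{\chi(\lambda/2)-\chi(\lambda)\}$. Then $\xi\in\sS(s,d)$, with spectral density $|\lambda|^{-2s-d}\{1-\chi(\lambda)\}$. For $s<1$, it differs from a fractional Brownian field by a smooth function, which the links absorb.
\end{example}

Values $\beta<d$ arise when the intensity of the fine details has long memory in space. Section \ref{app:threshold} constructs such fields.

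\subsection{Structure of the smoothing bias}

Let $S$ be the shift on sequences, so that $(p(S)a)_l=\sum_qp_qa_{l+q}$ for a polynomial $p(z)=\sum_qp_qz^q$.

\begin{definition}[Extrapolability]
A function $M$ of the bandwidth is \emph{$\rho$-extrapolable in base $b$} if, for some nonzero real polynomial $p$, the sequence $M_l=M(b^{-l})$ satisfies $(p(S)M)_l=O(b^{-\rho l})$ as $l\to\infty$.
\end{definition}

For example, a finite sum of terms $c\,h^a(\log h)^i$ plus a remainder $O(h^\rho)$ is $\rho$-extrapolable, however small the exponents $a$ are.

\begin{theorem}[Smoothing bias]\label{thm:bias}
(i) Suppose that Assumptions \ref{as:SP} and \ref{as:SL} hold and $\xi$ is locally H\"older of order $s>0$. Then $T$ is $\rho$-extrapolable in base $2$ for every $\rho<2s$.

(ii) Every field in $\sS(s,\beta)$ has a set of paths of probability one with the following property. Whenever Assumptions \ref{as:SP} and \ref{as:SL} hold with $\xi$ in this set, $T$ is $\rho$-extrapolable in the base of the field for every $\rho<2s+\beta/2$.
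\end{theorem}

The exceptional set in (ii) does not depend on the links or on the moment function.

\section{Bias-Robust Inference at Unknown Bias Orders}\label{sec:inference}

\subsection{Multi-scale jackknife with data-driven weights}

Let $\cW_k$ be the set of weights $w=(w_0,\dots,w_k)$ with $\sum_qw_q=1$ and $\sum_q|w_q|\le k$. We identify $w$ with the polynomial $\sum_qw_qz^q$. Given numbers $y_0,\dots,y_{2k}$, define the \emph{flattest jackknife} by
\begin{equation}\label{eq:flat}
\mathsf J_k(y)=(\hat w(S)y)_0,\qquad
\hat w\in\arg\min_{w\in\cW_k}\ \max_{0\le q\le k}\big|(w(S)y)_q-(w(S)y)_0\big| .
\end{equation}
This is a linear program. If it has several solutions, we take the one of smallest Euclidean norm. These weights do almost as well as the best ones.

\begin{lemma}\label{lem:flat}
Suppose that some $w\in\cW_k$ and $c\in\R$ satisfy $|(w(S)y)_q-c|\le\varepsilon$ for $0\le q\le k$. Then $|\mathsf J_k(y)-c|\le3k\varepsilon$.
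\end{lemma}

We apply the lemma with $c=\theta_0+\bbP_n\psi$. The factor $3k$ then multiplies only negligible terms, so estimating the weights costs no efficiency.

\begin{algorithm}[Adaptive multi-scale jackknife]\label{alg}\
\begin{enumerate}
\item \emph{Order and base.} List the integer pairs $(k,b)$ with $2\le b\le k\le\log n$ in lexicographic order. Choose the first pair for which some $w\in\cW_k$ satisfies
\begin{equation}\label{eq:select}
\Big|\sum_{q=0}^kw_q\big\{\hth_n(b^{-l-q-1})-\hth_n(b^{-l-q})\big\}\Big|\le k\,b^{-l(d/2+1/k)}+n^{-1/4}
\end{equation}
for all integers $l\in[k,k+\log\log n]$. If there is none, choose $(2,2)$.

\item \emph{Nonlinear bias.} Put $N=kd+2$. For $r=1,\dots,N$, form $r$ disjoint blocks of $n_r=\lfloor n/r\rfloor$ observations. Let $\hth^{(r)}(h)$ be the average of the plug-in estimators computed within these blocks. Put $\tilde\theta_n(h)=\sum_r\lambda_r\hth^{(r)}(h)$, where
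\[
\sum_{r=1}^N\lambda_r=1,\qquad\sum_{r=1}^N\lambda_r(n_r-1)^{-i}=0\quad(1\le i<N).
\]

\item \emph{Smoothing bias.} Let $l_n$ be the smallest integer with $b^{-l_n}\le n^{-k/(kd+1)}$. Put $y_q=\tilde\theta_n(b^{-l_n-q})$ for $0\le q\le2k$, and report $\AJ=\mathsf J_k(y)$.

\item \emph{Variance.} Form $n_0=\lfloor\sqrt n\rfloor$ disjoint blocks of size $n_0$. Let $\widehat\Sigma_n$ be $n_0$ times the sample variance of the plug-in estimators computed within these blocks at bandwidth $n_0^{-1/(2d)}$.
\end{enumerate}
\end{algorithm}

All steps are well defined for large $n$.

\begin{theorem}[Adaptive multi-scale jackknife]\label{thm:AJ}
Suppose that Assumption \ref{as:SP} holds and that $T$ is $\rho$-extrapolable in some integer base $b\ge2$ for some $\rho>d/2$. Then $\AJ$ satisfies \eqref{eq:eff} and $\widehat\Sigma_n\to\Sigma$ in probability. In particular, if $\Sigma>0$, then $\sqrt n\,(\AJ-\theta_0)/\widehat\Sigma_n^{1/2}$ converges in law to $\mathcal N(0,1)$.
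\end{theorem}

The theorem concerns a fixed distribution and does not use a random field. Together with Theorem \ref{thm:bias}(i), it gives efficiency whenever Assumptions \ref{as:SP} and \ref{as:SL} hold with a latent function of smoothness $s>d/4$.

\subsection{The sharp threshold}

For the converse we use a model with known design and known links. Let $X$ be uniform on $[0,1]^d$, let $W=Y\in\{-1,1\}$, and let
\begin{equation}\label{eq:binary}
\E[Y\mid X]=\xi(X),\qquad g(Z,t)=\tau(X)Yt,\qquad\theta_0=\int\tau\xi^2 .
\end{equation}
Here $\tau\ge0$ is a nonzero smooth function with compact support in $(0,1)^d$, and $\xi$ is continuous with $|\xi|\le1/2$. Assumptions \ref{as:SP} and \ref{as:SL} hold, and $\psi=2\tau(X)Y\xi(X)-2\theta_0$. Write $\bbP_\xi$ for the law of the sample given the path.

\begin{theorem}[Sharp threshold]\label{thm:threshold}
Let $s>0$, $0\le\beta\le d$ and $\varrho=(4s+\beta)/(4s+\beta+d)$.

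(i) Suppose that $4s+\beta>d$. For every field in $\sS(s,\beta)$ and almost every path $\xi$, the conclusions of Theorem \ref{thm:AJ} hold for every distribution and moment function that satisfy Assumptions \ref{as:SP} and \ref{as:SL} with this $\xi$.

(ii) Suppose that $4s+\beta\le d$. There are a scalar field in $\sS(s,\beta)$, bounded by $1/2$, and a constant $c>0$ with the following property. Let $\check\theta_n$ be any sequence of estimators in model \eqref{eq:binary}, possibly depending on the law of the field. Then, for almost every path, \eqref{eq:eff} fails and
\begin{equation}\label{eq:lower}
\limsup_{n\to\infty}\ \bbP_\xi\big(|\check\theta_n-\theta_0|\ge c\,n^{-\varrho}\big)\ge3^{-d}/4 .
\end{equation}

(iii) Suppose that $4s+\beta\le d$, and fix $\varepsilon>0$ and a base $b$. In model \eqref{eq:binary} there is an estimator, tuned with $s$, $\beta$, $b$ and $\varepsilon$, whose error is $\OP(n^{-\varrho+\varepsilon})$ at almost every path of every scalar field in $\sS(s,\beta)$ that has base $b$ and is bounded by $1/2$.
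\end{theorem}

If $4s+\beta<d$, then $\varrho<1/2$, so (ii) rules out root-$n$ consistency as well as efficiency. Part (iii) shows that the exponent in \eqref{eq:lower} is exact.

\begin{remark}[Curse of Dimensionality]
Take the uniform prior of Example \ref{ex:wavelet} with $s<d/4$. The minimax rate for a quadratic functional over the underlying ball is $n^{-4s/(4s+d)}$, which is arbitrarily slow when $s/d$ is small. By (i), Algorithm \ref{alg} is nevertheless efficient at almost every element of the ball. Part (ii) shows that randomness and self-affinity alone do not explain this gain. The details must also decorrelate in space.
\end{remark}

\begin{remark}[Scope]
The threshold is sharp for the class $\sS(s,\beta)$. Particular fields or functionals below it can be easier. The convergence in (i) is pointwise in the distribution, and the minimax bounds show that it cannot be uniform over a H\"older ball with $s<d/4$. Finally, Step 1 of the algorithm is an asymptotic device, and many scales may be needed when $s$ is small. We make no claim about finite-sample performance.
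\end{remark}

\section{Conclusion}\label{sec:conclusion}

A multi-scale jackknife needs a predictable smoothing bias, and that bias can be predictable when it is far from small. For smooth transformations of self-affine fields, and bounded, trimmed moment functions with a smooth projection, efficient inference at almost every path is possible throughout the class exactly when $4s+\beta>d$. One data-driven jackknife covers the whole of this region, and knowing the law of the field does not enlarge it. Below the threshold we have found the optimal exponent for a quadratic functional. Whether general moment functions attain the same exponent is left open.

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Arneodo, A., E. Bacry, and J.-F. Muzy (1998): ``Random Cascades on Wavelet Dyadic Trees,'' \emph{Journal of Mathematical Physics}, 39, 4142--4164.

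Bickel, P. J. and Y. Ritov (1988): ``Estimating Integrated Squared Density Derivatives: Sharp Best Order of Convergence Estimates,'' \emph{Sankhy\=a A}, 50, 381--393.

Birg\'e, L. and P. Massart (1995): ``Estimation of Integral Functionals of a Density,'' \emph{Annals of Statistics}, 23, 11--29.

Cattaneo, M. D., R. K. Crump, and M. Jansson (2013): ``Generalized Jackknife Estimators of Weighted Average Derivatives,'' \emph{Journal of the American Statistical Association}, 108, 1243--1256.

Cattaneo, M. D. and M. Jansson (2018): ``Kernel-Based Semiparametric Estimators: Small Bandwidth Asymptotics and Bootstrap Consistency,'' \emph{Econometrica}, 86, 955--995.

Chen, H.-S., D. G. Simpson, and Z. Ying (2000): ``Infill Asymptotics for a Stochastic Process Model with Measurement Error,'' \emph{Statistica Sinica}, 10, 141--156.

Chen, X., O. Linton, and I. Van Keilegom (2003): ``Estimation of Semiparametric Models When the Criterion Function Is Not Smooth,'' \emph{Econometrica}, 71, 1591--1608.

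Chernozhukov, V. and C. Shi (2026): ``Higher-Order Deep Debiasing for Nonlinear Functionals of Regression,'' arXiv:2612.28523.

Choi, J. and X. Yang (2019): ``Bias Correction and Robust Inference in Semiparametric Models,'' arXiv:1908.00414.

Cover, T. M. (1973): ``On Determining the Irrationality of the Mean of a Random Variable,'' \emph{Annals of Statistics}, 1, 862--871.

Dhaene, G. and K. Jochmans (2015): ``Split-Panel Jackknife Estimation of Fixed-Effect Models,'' \emph{Review of Economic Studies}, 82, 991--1030.

Hennion, H. (1993): ``Sur un th\'eor\`eme spectral et son application aux noyaux lipchitziens,'' \emph{Proceedings of the American Mathematical Society}, 118, 627--634.

Jaffard, S. (1997): ``Multifractal Formalism for Functions, Part II: Self-Similar Functions,'' \emph{SIAM Journal on Mathematical Analysis}, 28, 971--998.

Juditsky, A. and A. Nemirovski (2009): ``Nonparametric Denoising of Signals with Unknown Local Structure, I: Oracle Inequalities,'' \emph{Applied and Computational Harmonic Analysis}, 27, 157--179.

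Laurent, B. (1996): ``Efficient Estimation of Integral Functionals of a Density,'' \emph{Annals of Statistics}, 24, 659--681.

Newey, W. K. (1994): ``The Asymptotic Variance of Semiparametric Estimators,'' \emph{Econometrica}, 62, 1349--1382.

Powell, J. L., J. H. Stock, and T. M. Stoker (1989): ``Semiparametric Estimation of Index Coefficients,'' \emph{Econometrica}, 57, 1403--1430.

Quenouille, M. H. (1956): ``Notes on Bias in Estimation,'' \emph{Biometrika}, 43, 353--360.

Ritov, Y. and P. J. Bickel (1990): ``Achieving Information Bounds in Non and Semiparametric Models,'' \emph{Annals of Statistics}, 18, 925--938.

Robins, J., L. Li, E. Tchetgen, and A. van der Vaart (2008): ``Higher Order Influence Functions and Minimax Estimation of Nonlinear Functionals,'' in \emph{Probability and Statistics: Essays in Honor of David A. Freedman}, IMS, 335--421.

Robins, J., E. Tchetgen Tchetgen, L. Li, and A. van der Vaart (2009): ``Semiparametric Minimax Rates,'' \emph{Electronic Journal of Statistics}, 3, 1305--1321.

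Ruelle, D. (1989): ``The Thermodynamic Formalism for Expanding Maps,'' \emph{Communications in Mathematical Physics}, 125, 239--262.

Schucany, W. R. and J. P. Sommers (1977): ``Improvement of Kernel Type Density Estimators,'' \emph{Journal of the American Statistical Association}, 72, 420--423.

Scieur, D., A. d'Aspremont, and F. Bach (2016): ``Regularized Nonlinear Acceleration,'' \emph{Advances in Neural Information Processing Systems}, 29.

Shanks, D. (1955): ``Non-Linear Transformations of Divergent and Slowly Convergent Sequences,'' \emph{Journal of Mathematics and Physics}, 34, 1--42.

Tang, W., L. Zhang, and S. Banerjee (2021): ``On Identifiability and Consistency of the Nugget in Gaussian Spatial Process Models,'' \emph{Journal of the Royal Statistical Society B}, 83, 1044--1070.

Zhang, Y., L. Liu, and Z. Zhang (2026): ``Higher-Order Debiased Estimators for General Treatment Models,'' arXiv:2606.01706.
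\par\endgroup

\appendix
\section{Proofs}

We first record a reduction. Let $\chi$ be smooth, compactly supported in $\cT$, and equal to one on a neighborhood of $\gamma_0(\cX)$. Then $\chi(t)g(z,t)$ satisfies Assumption \ref{as:SP} with $\cT=\R^{d_\gamma}$, and it satisfies Assumption \ref{as:SL} if $g$ does. The cutoff leaves $\theta_0$ and $\psi$ unchanged. Since $\bg_h\to\gamma_0$ uniformly on $\cX$, there is $h_0\in(0,1]$ such that, for $h\le h_0$, $\chi=1$ within a fixed distance of $\bg_h(\cX)$. For such $h$, the cutoff leaves $T(h)$ unchanged, and Bernstein's inequality shows that it changes $\hth_n(h)$ with probability at most
\begin{equation}\label{eq:cutoff}
Cn\exp(-nh^d/C).
\end{equation}

\subsection{Proof of Lemma \ref{lem:stoch}}

Rosenthal's inequality gives, for every $q\ge1$,
\begin{equation}\label{eq:ros}
\sup_x\|\hg_{-i}(x)-\bg_h(x)\|_q\le C(nh^d)^{-1/2}.
\end{equation}

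(i) Since $\hg_{-i}$ is independent of $Z_i$, Assumption \ref{as:SP}(i) and \eqref{eq:ros} show that $\hth_n(h)$ is within $C(nh^d)^{-1/2}$ of $n^{-1}\sum_ig(Z_i,\bg_h(X_i))$ in $L^1$. The latter has mean $T(h)$ and variance $O(1/n)$.

(ii) We have $\E\hth_n(h)=\int_\cX\E\, G(x,\hg_{-1}(x))\,dx$. Expand $G(x,\cdot)$ around $\bg_h(x)$ to degree $N-1$, and bound the remainder by \eqref{eq:ros}. A central moment of order $r\ge1$ of an average of $n-1$ i.i.d.\ vectors is a polynomial in $(n-1)^{-1}$, of degree less than $r$ and with no constant term. This gives the expansion.

(iii) Let $\Psi(\gamma)=\int_\cX G(x,\gamma(x))\,dx$ and define
\begin{align*}
V_i&=\Psi(\hg_{-i})-\frac1{n-1}\sum_{j\ne i}\alpha(X_j)^\intercal W_j,\\
R_i&=g(Z_i,\hg_{-i}(X_i))-g(Z_i,\gamma_0(X_i))-\Psi(\hg_{-i})+\theta_0 .
\end{align*}
Then $R_i$ has mean zero given the observations other than $Z_i$, and
\[
\hth_n(h)-\E\hth_n(h)-\bbP_n\psi=\frac1n\sum_i(V_i-\E V_i)+\frac1n\sum_iR_i .
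\]
Let $\hg_{-ij}$ be $\hg_{-i}$ with the $j$th summand deleted and the divisor $n-1$ kept. By Taylor's theorem, $(n-1)\{\Psi(\hg_{-i})-\Psi(\hg_{-ij})\}$ equals
\[
\int_\cX K_h(X_j-x)\,W_j^\intercal\Big\{\alpha(x)+O\Big(|\hg_{-ij}(x)-\gamma_0(x)|+\frac1{nh^d}\Big)\Big\}dx .
\]
This differs from $\alpha(X_j)^\intercal W_j$ by $o(1)$ in $L^2$. Indeed, $\hg_{-ij}$ is independent of $Z_j$, $\sup_{x\in\cX}\|\hg_{-ij}(x)-\gamma_0(x)\|_2\to0$, the convolution $K_h*\alpha$ tends to $\alpha$ in $L^2(dx)$, and $f$ is bounded. So deleting the terms that involve $Z_j$ changes $V_i$ by $o(1/n)$ in $L^2$. The Efron--Stein inequality gives $\Var(V_i)=o(1/n)$, which handles the first average.

For the second, Assumption \ref{as:SP}(i) gives $\E R_i^2=o(1)$. For $i\ne j$, let $R_i^j$ be $R_i$ with $\hg_{-ij}$ in place of $\hg_{-i}$. It does not involve $Z_j$, and it has mean zero given the observations other than $Z_i$. Hence
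\[
\E R_iR_j=\E\big[(R_i-R_i^j)(R_j-R_j^i)\big].
\]
Let $\Omega_i$ be the supremum in Assumption \ref{as:SP}(i) at $Z=Z_i$, $t=\hg_{-ij}(X_i)$ and $\varepsilon=C/(nh^d)$. Then
\[
|R_i-R_i^j|\le\Omega_i\,1\{|X_i-X_j|\le\sqrt d\,h\}+C/n .
\]
Given $X_i$, $X_j$ and the other $n-2$ observations, $\Omega_i$ and $\Omega_j$ are independent with means $O(1/(nh^d))$. Therefore
\[
|\E R_iR_j|\le C\{h^d(nh^d)^{-2}+n^{-2}\}=o(1/n).
\]
It follows that $\E(n^{-1}\sum_iR_i)^2=o(1/n)$. \qed

\subsection{Proof of Theorem \ref{thm:bias}}

We apply the cutoff and prove (ii) first. We may assume $\rho>0$. Lowering $\beta$ slightly if necessary, we may also assume $\beta<d$.

\medskip\noindent\emph{Step 1: bounds on the field.}
Let $\cF_j$ be generated by the layers with index below $j$, and let $\xi_j$ be the sum of the first $j$ terms in \eqref{eq:field}. Then
\begin{equation}\label{eq:split}
\xi=\xi_j+\delta_j,\qquad\delta_j(x)=\Pi_j(x)\zeta_j(b^jx),
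\end{equation}
where $\zeta_j$ is a copy of $\xi$ independent of $\cF_j$. A derivative $\partial^\kappa$ of $\Pi_j$ acts on at most $|\kappa|$ of its factors. By the Leibniz rule and Definition \ref{def:SA}(a),(b), uniformly in $x$ and for each $q$,
\begin{equation}\label{eq:bounds}
\begin{gathered}
\|\partial^\kappa\Pi_j(x)\|_q\le C\bar a^jb^{j|\kappa|},\qquad\|\partial^\kappa\xi_j(x)\|_q\le Cb^{j|\kappa|},\\
\|\delta_j(x)\|_q\le C\bar a^j,\qquad\E|\Pi_j(x)|^4\le b^{-4js}.
\end{gathered}
\end{equation}
Over a bounded set, the supremum of a derivative of a layer with index at most $j$ is a maximum over $O(b^{jd})$ unit cubes. As all moments are finite, taking it costs a factor $O(b^{j\varepsilon})$ for any $\varepsilon>0$. So the $j$th term of \eqref{eq:field} has expected local supremum $O(\bar a^jb^{j\varepsilon})$ and expected local Lipschitz constant $O(\bar a^jb^{j+2j\varepsilon})$. Hence $\xi$ is almost surely locally H\"older of any order $\sigma\in(0,1)$ with $\bar ab^\sigma<1$. Fix such a $\sigma$.

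\medskip\noindent\emph{Step 2: reduction to finitely many points.}
Choose $L\ge1$ with $\sigma(L+1)\ge\rho$. For $v=(v_1,\dots,v_L)\in\R^{dL}$ put $v_0=0$ and $\Xi(x,v)=(\xi(x+v_i))_{i=0}^L$. Let $\nu(du)=\prod_{i=1}^LK(u_i)\,du_i$. For a smooth compactly supported $F$, define
\[
M_F(h)=\iint F\big(x,hu,\Xi(x,hu)\big)\,dx\,\nu(du).
\]
Since $|\bg_h-\gamma_0|\le Ch^\sigma$ on $\cX$, expanding $G(x,\cdot)$ around $\gamma_0(x)$ gives $T(h)=M_F(h)+O(h^\rho)$, with
\begin{gather*}
F(x,v,e_0,\dots,e_L)=\sum_{r=0}^L\frac1{r!}\,\partial_t^rH\big(x,e_0,\Gamma(x,e_0)\big)[D_1,\dots,D_r],\\
D_i=\Gamma(x+v_i,e_i)-\Gamma(x,e_0).
\end{gather*}
This $F$ vanishes for $x\notin\cX$. Its other arguments stay in a bounded set along a given path, so it can be taken to have compact support. It therefore suffices to show that, almost surely, $M_F$ is $\rho$-extrapolable for all smooth compactly supported $F$ simultaneously.

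Fix $\rho'\in(\rho,2s+\beta/2)$ and a cube. In Steps 3--6 we find a nonzero polynomial $p$ and an integer $r_0$ such that, for every nonrandom smooth $F$ supported in the cube,
\begin{equation}\label{eq:key}
\Big\|\sum_qp_qM_F(b^{-l-q})\Big\|_2\le C\|F\|_{C^{r_0}}\,b^{-\rho'l}\qquad(l\ge1).
\end{equation}
Only finitely many derivatives of $F$ are used, and we normalize them to be bounded by one.

\medskip\noindent\emph{Step 3: coarse and fine scales.}
Define $\eta\in(0,1)$ by $(1-\eta)(2s+\beta/2)=\rho'$. Choose $N\ge3$ with $\bar a^{(1-\eta)N}\le b^{-\rho'}$. Given $l$, put $j=\lfloor(1-\eta)l\rfloor$, and use this same $j$ for all the bandwidths $h=b^{-l-q}$ in \eqref{eq:key}. Note that $b^jh\le b^{-\eta l}$.

Split $\Xi=\Xi_j+\Delta_j$ according to \eqref{eq:split}, and expand $F$ in $\Delta_j$ to degree $N-1$. This gives
\[
M_F(h)=M^{(0)}(h)+M^{(1)}(h)+Q(h)+\mathrm{Rem}(h),
\]
where $M^{(0)}$ and $M^{(1)}$ are the terms of degree zero and one, and $Q$ collects the degrees $2,\dots,N-1$. By \eqref{eq:bounds}, $\|\mathrm{Rem}(h)\|_2\le C\bar a^{jN}\le Cb^{-\rho'l}$.

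\medskip\noindent\emph{Step 4: degrees zero and one.}
We have $M^{(0)}(h)=\iint F(x,hu,\Xi_j(x,hu))\,dx\,\nu(du)$. In the $i$th linear term, we shift $x$ by $hu_i$, with $u_0=0$, to obtain
\[
M^{(1)}(h)=\sum_{i=0}^L\iint\partial_{e_i}F\big(x-hu_i,hu,\Xi_j(x-hu_i,hu)\big)\,\delta_j(x)\,dx\,\nu(du).
\]
The rough factor $\delta_j$ no longer involves $h$. So both terms are smooth in $h$, and by \eqref{eq:bounds} their derivatives of order $N_1$ have $L^2$ norm at most $Cb^{jN_1}$. Take an integer $N_1\ge\rho'/\eta$. Then $M^{(0)}+M^{(1)}$ differs from its Taylor polynomial of degree $N_1-1$ at $h=0$ by at most $C(b^jh)^{N_1}\le Cb^{-\rho'l}$ in $L^2$. Along the bandwidths $b^{-l-q}$, that polynomial is annihilated by $p_*(S)$, where $p_*(z)=\prod_{i=0}^{N_1-1}(z-b^{-i})$.

\medskip\noindent\emph{Step 5: fluctuation of $Q$.}
Let
\[
V(y,v)=\big(1,\zeta_j(y+v_0),\dots,\zeta_j(y+v_L)\big)^{\otimes N},
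\]
viewed as a column vector. Its entries are all the monomials of degree at most $N$ in these values. We can write
\[
Q(h)=\iint\Phi(x,hu)\,V(b^jx,b^jhu)\,dx\,\nu(du).
\]
The row vector $\Phi$ is smooth and $\cF_j$-measurable, and it vanishes for $x$ outside a fixed bounded set. Its entries are sums of derivatives of $F$, evaluated at $(x,v,\Xi_j(x,v))$, each multiplied by at least two entries of the matrices $\Pi_j(x+v_i)$. Since $|\Pi_j|\le1$, \eqref{eq:bounds} gives
\begin{equation}\label{eq:Phi}
\E|\Phi(x,v)|^2\le Cb^{-4js},\qquad\|\partial^\kappa\Phi(x,v)\|_2\le Cb^{j|\kappa|}.
\end{equation}
The vector $V$ is independent of $\cF_j$, and the points that enter $V(b^jx,b^jhu)$ lie within distance $\sqrt d$ of $b^jx$. Definition \ref{def:SA}(c) and the Cauchy--Schwarz inequality yield
\[
\E\big[\Var(Q(h)\mid\cF_j)\big]\le Cb^{-4js}\iint(1+b^j|x-x'|)^{-\beta}dx\,dx'\le Cb^{-j(4s+\beta)},
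\]
where the integral is over a bounded set and we used $\beta<d$. Hence $\|Q(h)-\E[Q(h)\mid\cF_j]\|_2\le Cb^{-\rho'l}$.

\medskip\noindent\emph{Step 6: conditional mean of $Q$.}
Let $\mu(y,v)=\E V(y,v)$. It does not depend on $j$ and is bounded. It is $\Z^d$-periodic in $y$, because $b$ is an integer. The relation $\xi(y)=B_0(y)+A_0(y)\zeta_1(by)$ expresses $(1,\Xi(y,v))$ as a matrix $\mathsf A(y,v)$, built from layer zero, times the corresponding vector for $\zeta_1$ at $(by,bv)$. By independence,
\begin{equation}\label{eq:rec}
\mu(y,v)=\mathsf M(y,v)\,\mu(by,bv),\qquad\mathsf M=\E[\mathsf A^{\otimes N}],
\end{equation}
and $\mathsf M$ is infinitely differentiable by Definition \ref{def:SA}(a).

Let $\mathcal O=[0,1]^d\times[-1,1]^{dL}$. For row-vector functions $\phi$ on $\mathcal O$, define
\begin{gather*}
(\cL\phi)(y,v)=b^{-d}\sum_{e\in\{0,\dots,b-1\}^d}(\phi\mathsf M)\Big(\frac{y+e}b,\frac vb\Big),\\
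\Lambda\phi=\int\!\!\int_{[0,1]^d}(\phi\mu)(y,u)\,dy\,\nu(du).
\end{gather*}
By \eqref{eq:rec}, periodicity and a change of variables,
\[
\int_{[0,1]^d}(\phi\mu)(y,v/b)\,dy=\int_{[0,1]^d}\big((\cL\phi)\mu\big)(y,v)\,dy .
\]
Put $\phi_j(y,v)=b^{-jd}\sum_{e\in\Z^d}\Phi(b^{-j}(y+e),b^{-j}v)$. Periodicity and repeated use of the last identity give, for $i\ge0$,
\begin{equation}\label{eq:transfer}
\E\big[Q(b^{-j-i})\mid\cF_j\big]=\int\!\!\int_{[0,1]^d}(\phi_j\mu)(y,b^{-i}u)\,dy\,\nu(du)=\Lambda\cL^i\phi_j .
\end{equation}
The sum defining $\phi_j$ has $O(b^{jd})$ nonzero terms. By \eqref{eq:Phi}, each derivative of $\phi_j$ is bounded in $L^2$, uniformly in $(y,v)$ and $j$. Sobolev's embedding then gives $\sup_j\E\|\phi_j\|^2_{C^{N_2}(\mathcal O)}<\infty$ for any fixed $N_2$.

The operator $\cL$ contracts all arguments by $1/b$. With $C_0=\sup_{\mathcal O}|\mathsf M|$, the Leibniz rule gives
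\[
\|\cL\phi\|_{C^{N_2}}\le C_0b^{-N_2}\|\phi\|_{C^{N_2}}+C\|\phi\|_{C^{N_2-1}} .
\]
As $C_0$ does not depend on $N_2$, we can choose $N_2$ with $r:=C_0b^{-N_2}<b^{-\rho'/\eta}$. Since $\cL$ is bounded on $C^{N_2-1}$, iteration gives
\[
\|\cL^i\phi\|_{C^{N_2}}\le r^i\|\phi\|_{C^{N_2}}+C_i\|\phi\|_{C^{N_2-1}}\qquad(i\ge1).
\]

We now use the theorem of Hennion (1993). Suppose that a bounded operator on a complex Banach space satisfies $\|\cL^i\phi\|\le r^i\|\phi\|+C_i\|\phi\|'$ for all $i$, where $\|\cdot\|'$ is a weaker norm in which the unit ball is totally bounded. Then its essential spectral radius is at most $r$. That is, for each $r'>r$, its spectrum in $\{|z|\ge r'\}$ consists of finitely many isolated eigenvalues of finite algebraic multiplicity.

The theorem applies on the complexification of $C^{N_2}(\mathcal O)$, by the Arzel\`a--Ascoli theorem. Take $r'\in(r,b^{-\rho'/\eta})$. Let $p_{**}$ be a nonzero real polynomial that annihilates $\cL$ on the finite-dimensional spectral subspace of these eigenvalues. On the complementary spectral subspace, the spectral radius is at most $r'$. So with $p=p_*p_{**}$, the operator $p(\cL)\cL^i$ has norm at most $Cb^{-i\rho'/\eta}$ on $C^{N_2}(\mathcal O)$. Since $l-j\ge\eta l$, \eqref{eq:transfer} gives
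\[
\Big\|\sum_qp_q\,\E\big[Q(b^{-l-q})\mid\cF_j\big]\Big\|_2=\big\|\Lambda\,p(\cL)\cL^{l-j}\phi_j\big\|_2\le Cb^{-\rho'l}.
\]
The polynomial $p$ depends on neither $F$ nor $l$. Together with Steps 3--5, this proves \eqref{eq:key}.

\medskip\noindent\emph{Step 7: one null set for all $F$.}
Let $d_F$ be the number of real arguments of $F$. Fix an integer $R$ and a smooth $\chi_R$ that equals one on $[-R,R]^{d_F}$ and is supported in $(-2R,2R)^{d_F}$. For $\lambda\in\Z^{d_F}$, let $F_\lambda$ be $\chi_R$ times the $\lambda$th Fourier basis function of the larger cube. By \eqref{eq:key}, applied to real and imaginary parts, the random variable
\[
\sum_{l\ge1}\sum_\lambda b^{\rho l}(1+|\lambda|)^{-r_0-d_F-1}\Big|\sum_qp_qM_{F_\lambda}(b^{-l-q})\Big|
\]
has finite mean, so it is finite almost surely. Every smooth $F$ supported in $[-R,R]^{d_F}$ is a combination of the $F_\lambda$ with coefficients that decay faster than any power of $|\lambda|$. On this event, therefore, $\sum_qp_qM_F(b^{-l-q})=O(b^{-\rho l})$ for all such $F$. Intersecting over $R$ and over rational $\rho$ proves (ii).

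\medskip\noindent\emph{Part (i).}
Take $b=2$. Let $\xi_j$ be the convolution of $\xi$, at bandwidth $2^{-j}$, with a smooth compactly supported kernel of order above $s$. On bounded sets, $|\partial^\kappa\xi_j|\le C2^{j|\kappa|}$ and $|\xi-\xi_j|\le C2^{-js}$. Use Step 2, and then Step 3 with $2s(1-\eta)=\rho$ and $N=2$. Now $Q$ is absent and the remainder is $O(2^{-2js})=O(2^{-\rho l})$. Step 4, with $\rho$ in place of $\rho'$, handles the other two terms. \qed

\subsection{Proof of Lemma \ref{lem:flat} and Theorem \ref{thm:AJ}}

In the lemma, the criterion in \eqref{eq:flat} is at most $2\varepsilon$ at $w$, and hence also at $\hat w$. Since $w,\hat w\in\cW_k$,
\[
\big|(w(S)\hat w(S)y)_0-(\hat w(S)y)_0\big|\le2k\varepsilon,\qquad\big|(\hat w(S)w(S)y)_0-c\big|\le k\varepsilon .
\]
The two filters commute, which proves the lemma.

We turn to the theorem. Only finitely many pairs $(k,b)$ will be involved. For these pairs, \eqref{eq:cutoff} allows us to apply the cutoff in all the plug-in estimators with $h\le h_0$, outside an event of vanishing probability. Choose $l_0$ with $2^{-l_0}\le h_0$. Write $T_l=T(b^{-l})$, and call $(k,b)$ \emph{valid} if some $w\in\cW_k$ satisfies
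\begin{equation}\label{eq:valid}
\big|\big(w(S)(S-1)T\big)_l\big|\le k\,b^{-l(d/2+1/k)}\quad\text{for all }l\ge\max(k,l_0).
\end{equation}

\medskip\noindent\emph{Step 1: valid pairs exist.}
Let $b$, $\rho$ and $p$ be given by extrapolability. Since $T_l\to\theta_0$, we have $p(1)\theta_0=0$, so $(p(S)(T-\theta_0))_l=O(b^{-\rho l})$. A sequence that tends to zero and has differences $O(b^{-\rho l})$ is itself $O(b^{-\rho l})$. We may therefore divide $p$ by all its factors $z-1$. After normalizing, we obtain $w$ with $w(1)=1$ and $(w(S)T)_l-\theta_0=O(b^{-\rho l})$. As $\rho>d/2$, the pair $(k,b)$ is valid for all large $k$. Fix a valid pair $(k^*,b^*)$ with $k^*\ge\max(l_0,b^*)$.

\medskip\noindent\emph{Step 2: the selected pair is valid.}
For a fixed pair, \eqref{eq:select} involves $O(\log\log n)$ bandwidths, all at least $(\log n)^{-C}$. By Lemma \ref{lem:stoch}(i), $\hth_n(h)-T(h)=\oP(n^{-1/4})$ uniformly over those with $h\le h_0$. So $(k^*,b^*)$ passes \eqref{eq:select} with probability tending to one.

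Now take an invalid pair. By compactness of $\cW_k$, there are a finite set of indices $l\ge\max(k,l_0)$ and a margin $c>0$ such that every $w\in\cW_k$ violates \eqref{eq:valid} by at least $c$ at one of these indices. This pair fails \eqref{eq:select} with probability tending to one. Only finitely many pairs precede $(k^*,b^*)$. Thus the selected pair lies in a fixed finite set of valid pairs with probability tending to one, and it suffices to prove \eqref{eq:eff} for a fixed valid pair.

\medskip\noindent\emph{Step 3: a valid pair gives an efficient estimator.}
Each bandwidth $h=b^{-l_n-q}$ in Step 3 of the algorithm is of order $n^{-k/(kd+1)}$. Hence $nh^d\to\infty$, and both $(nh^d)^{-N/2}$ and $h^{d/2+1/k}$ are of order
\[
n^{-(kd+2)/(2kd+2)}=o(n^{-1/2}).
\]
Since $n/(n_r-1)\to r$, the weights $\lambda_r$ converge to the solution of a nonsingular Vandermonde system. Apply Lemma \ref{lem:stoch}(ii),(iii) in each block. The function $\psi$ is bounded and fewer than $N$ observations are left out, so
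\[
y_q=T_{l_n+q}+\bbP_n\psi+\oP(n^{-1/2}),\qquad0\le q\le2k .
\]
Summing \eqref{eq:valid} over the tail gives $(w(S)T)_l-\theta_0=O(b^{-l(d/2+1/k)})$. Hence $(w(S)y)_q=\theta_0+\bbP_n\psi+\oP(n^{-1/2})$ for $0\le q\le k$. Lemma \ref{lem:flat} now gives \eqref{eq:eff}.

\medskip\noindent\emph{Step 4: variance.}
By Lemma \ref{lem:stoch}(iii), each centered block estimator in Step 4 of the algorithm, multiplied by $\sqrt{n_0}$, equals $U_i+\varepsilon_i$. Here $U_i$ is the normalized sum of $\psi$ over block $i$, and $\E\varepsilon_i^2\to0$. The $U_i$ are i.i.d.\ with mean zero, variance $\Sigma$ and bounded fourth moments. Their sample variance tends to $\Sigma$ in probability, and the average of the $\varepsilon_i^2$ tends to zero in probability. So $\widehat\Sigma_n\to\Sigma$. \qed

\subsection{Proof of Theorem \ref{thm:threshold}}\label{app:threshold}

Part (i) follows from Theorems \ref{thm:bias}(ii) and \ref{thm:AJ}, because $2s+\beta/2>d/2$. We now prove (ii). Note that $4s+\beta\le d$ implies $2s+\beta<d$.

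\medskip\noindent\emph{Step 1: the field.}
Suppose first that $\beta>0$. Independently for each $i\ge0$, give every site of $\Z^d$ a uniform label and a fair sign, all independent. Let $\epsilon_i(e)$ be the sign of the site with the smallest label in $e+[-2^i,2^i]^d$. The field $\epsilon_i$ is stationary, and its restrictions to two sets more than $2^{i+1}$ apart in the maximum norm are independent. Put
\[
\pi(e)=\frac12+c_\beta\sum_{i\ge0}2^{-i\beta/2}\epsilon_i(e)\in\Big[\frac14,\frac34\Big],\qquad c_\beta=\frac{1-2^{-\beta/2}}4 .
\]
If $\beta=0$, put instead $c_\beta=1/4$ and $\pi\equiv1/2+\omega/4$, with a single fair sign $\omega$.

Given $\pi$, let $a_e\in\{-1,0,1\}$, $e\in\Z^d$, be independent and symmetric, with $a_e\ne0$ having probability $\pi(e)$. Let $\varphi\ne0$ be smooth and compactly supported in $(0,1)^d$, with $|\varphi|\le(1-2^{-s})/2$. Take
\[
b=2,\qquad A\equiv2^{-s},\qquad B(x)=\sum_ea_e\varphi(x-e),
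\]
with an independent copy of the whole construction in each layer. Then $|\xi|\le1/2$, and Definition \ref{def:SA}(a),(b) hold.

Condition (c) needs checking only for $\beta>0$ and for two sets of points at distance $r\ge4$ in the maximum norm. In each layer, they involve sets of sites at distance at least $r-1$. Let $\mathcal G$ be generated by the fields $\epsilon_i$ with $2^{i+1}\ge r-1$, from all layers. The products $U$ and $U'$ are independent given $\mathcal G$. Each of them is a linear combination, with bounded sum of absolute coefficients, of products of at most $N$ of the variables $a_e$ from the various layers. Given all the sign fields, such a product has mean either zero or a product of at most $N$ values of the intensities $\pi$. The terms of each $\pi$ that come from $\mathcal G$ sum to $O(r^{-\beta/2})$, and the other terms are independent of $\mathcal G$. So $\E[U\mid\mathcal G]$ and $\E[U'\mid\mathcal G]$ are each within $Cr^{-\beta/2}$ of a constant. Hence $|\Cov(U,U')|\le Cr^{-\beta}$, and $\xi\in\sS(s,\beta)$.

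\medskip\noindent\emph{Step 2: a hidden sign.}
From now on, $\bbP$ is the joint law of the layers and the sample. Let $j=j_n$ be the smallest integer for which $h=2^{-j}$ satisfies $n^2h^{d+4s+\beta}\le1/2$. Then $h^{2s+\beta/2}\asymp n^{-\varrho}$ and $nh^{d+2s}\le1$. Let $I=\{0,\dots,2^j-1\}^d$ and $\varphi_e(x)=\varphi(x/h-e)$. On $[0,1]^d$, write
\[
\xi=\xi^\circ+\delta,\qquad\delta=h^s\sum_{e\in I}a_e\varphi_e,
\]
where $\delta$ is the contribution of layer $j$.

Let $\cH$ be generated by all the other layers and, within layer $j$, by the fields $\epsilon_i$ with $i\ne j$ and the labels of $\epsilon_j$. Let $E_n\in\cH$ be the event that the smallest of those labels over $[-2^j,2^{j+1}-1]^d$ lies in $I$. It has probability $3^{-d}$ and is independent of the other layers. On $E_n$, the field $\epsilon_j$ is constant on $I$, and its value $\omega$ is a fair sign given $\cH$. If $\beta=0$, let $\cH$ be generated by the other layers and let $E_n$ be the sure event. In both cases, on $E_n$,
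\[
\pi(e)=\pi^\circ(e)+\omega\,c_\beta h^{\beta/2}\qquad(e\in I),
\]
with $\pi^\circ$ and $\xi^\circ$ measurable with respect to $\cH$.

\medskip\noindent\emph{Step 3: the sign cannot be learned.}
Condition on $\cH$, on the event $E_n$, and on the covariates. Under either value of $\omega$, the outcomes in different cells $h(e+[0,1)^d)$ are independent. Consider cell $e$, which holds $N_e$ observations. Let $Q_0$ be the law of its outcomes when $a_e=0$, and let $Q_1$ be the equal mixture of their laws when $a_e=\pm1$. The actual law is $Q_0+\pi(e)(Q_1-Q_0)$, which is at least $Q_0/4$. So the Kullback--Leibler divergence between its versions for $\omega=1$ and $\omega=-1$, being at most their $\chi^2$ divergence, is at most
\[
4\,(2c_\beta h^{\beta/2})^2\chi^2(Q_1,Q_0)\le h^\beta\chi^2(Q_1,Q_0).
\]
We have
\[
\frac{dQ_1}{dQ_0}=\frac12\prod_i(1+t_i)+\frac12\prod_i(1-t_i),\qquad t_i=\frac{Y_ih^s\varphi_e(X_i)}{1+Y_i\xi^\circ(X_i)},
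\]
with products over the cell. Under $Q_0$, the $t_i$ are independent and centered, with variances at most $h^{2s}$. The terms of odd degree cancel, so
\[
\chi^2(Q_1,Q_0)\le\sum_{i\ge2}\binom{N_e}ih^{2si}.
\]
Since $\E\binom{N_e}i\le(nh^d)^i/i!$ and $nh^{d+2s}\le1$, the right side has mean at most $(nh^{d+2s})^2$ over the covariates. Summing over the $h^{-d}$ cells, the divergence between the two laws of the whole sample is at most $n^2h^{d+4s+\beta}\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. So on $E_n$, any guess of $\omega$ based on the sample and $\cH$ is wrong with probability at least $1/4$ given $\cH$.

\medskip\noindent\emph{Step 4: the sign moves the energy of the layer.}
Let $V_n=\int\tau\delta^2=h^{2s}\sum_{e\in I}a_e^2\int\tau\varphi_e^2$. Given $\cH$ and $\omega$, on $E_n$, its mean is $v^\circ+\omega D_n$, where $v^\circ$ is $\cH$-measurable and
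\[
D_n=c_\beta h^{2s+\beta/2}\sum_{e\in I}\int\tau\varphi_e^2\ \asymp\ n^{-\varrho}.
\]
Here we used that the sum tends to $\int\tau\int\varphi^2>0$. The conditional variance of $V_n$ is $O(h^{4s+d})=o(D_n^2)$.

Let $\check V_n$ be any statistic based on the sample and $\cH$, and apply Step 3 to the sign of $\check V_n-v^\circ$. Let $\cD$ be an event determined by finitely many layers. For large $n$, it belongs to $\cH$ and is independent of $E_n$. Hence
\begin{equation}\label{eq:energy}
\liminf_n\ \bbP\big(\cD\cap\{|\check V_n-V_n|\ge D_n/2\}\big)\ge\frac{3^{-d}}4\,\bbP(\cD).
\end{equation}
Every event determined by the layers can be approximated in probability by such events. So \eqref{eq:energy} holds for all of them.

\medskip\noindent\emph{Step 5: conclusion.}
We have $\theta_0=\int\tau(\xi^\circ)^2+2\int\tau\xi^\circ\delta+V_n$. By symmetry of the $a_e$, the middle term has second moment $O(h^{2s+d})$. This is $o(D_n^2)$, because $2s+\beta<d$. Take $\check V_n=\check\theta_n-\int\tau(\xi^\circ)^2$, and put $u_n=\bbP_\xi(|\check\theta_n-\theta_0|\ge D_n/4)$. By \eqref{eq:energy} and the reverse Fatou lemma,
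\[
\E\big[1_{\cD}\limsup_nu_n\big]\ge\frac{3^{-d}}4\,\bbP(\cD)
\]
for every $\cD$. So $\limsup_nu_n\ge3^{-d}/4$ almost surely, which gives \eqref{eq:lower}.

Next, let $\cD$ be the event that \eqref{eq:eff} holds at the path, and take
\[
\check V_n=\check\theta_n-2\bbP_n[\tau Y\xi^\circ]+\int\tau(\xi^\circ)^2 .
\]
Using $\psi=2\tau Y\xi-2\theta_0$, direct calculation gives
\[
\check V_n-V_n=(\check\theta_n-\theta_0-\bbP_n\psi)+2\Big(\bbP_n[\tau Y\delta]-\int\tau\xi\delta\Big).
\]
The second term is centered given the path and is $\OP(h^sn^{-1/2})$. On $\cD$ the first term is $\oP(n^{-1/2})$, also under the joint law by dominated convergence. Since $\varrho\le1/2$, we have $n^{-1/2}=O(D_n)$, so the left side of \eqref{eq:energy} is zero. Hence $\bbP(\cD)=0$, which completes the proof of (ii).

\medskip\noindent\emph{Part (iii).}
In model \eqref{eq:binary}, $\hth_n(h)$ is a U-statistic of degree two with mean $T(h)$. Its kernel has bounded first projections and second moment $O(h^{-d})$. So its variance is $O(n^{-1}+n^{-2}h^{-d})$ for all $h\le1$.

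Choose $0<\rho<2s+\beta/2$ with $2\rho/(2\rho+d)>\varrho-\varepsilon$. By Theorem \ref{thm:bias}(ii) and the division argument in Step 1 of the proof of Theorem \ref{thm:AJ}, almost every path has a filter $w$ with $w(1)=1$ and $(w(S)T)_l-\theta_0=O(b^{-\rho l})$. Take $k=\lceil\log\log n\rceil$, so that $w\in\cW_k$ for large $n$. Choose $l$ with $b^{-l}\asymp n^{-2/(2\rho+d)}$, and put $y_q=\hth_n(b^{-l-q})$ for $0\le q\le2k$. Since $b^{2kd}$ is at most a power of $\log n$, the variance bound and Lemma \ref{lem:flat} with $c=\theta_0$ give
\[
\mathsf J_k(y)-\theta_0=\OP\big((\log n)^Cn^{-2\rho/(2\rho+d)}\big)=\OP(n^{-\varrho+\varepsilon}).
\]
This proves (iii). \qed

\end{document}
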